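\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{microtype}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\uni}{\mathcal{X}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\concepts}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\scloc}{\mathrm{sc}^{\ell_\infty,\mathrm{loc}}_{\eps,0}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{From Mechanisms to Factorizations: \\ A Short Proof of the
$\gamma_2$ Lower Bound \\ in Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
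Edmonds, Nikolov, and Ullman (STOC 2020) proved that the approximate
$\gamma_2$ norm of a workload of linear queries gives a lower bound on its
sample complexity under non-interactive local differential privacy. We give a
short, self-contained proof of their theorem, which builds a factorization of
the workload directly from an accurate mechanism:
\begin{itemize}
\item The right factor consists of the likelihood ratios of the local
randomizers, centered and rescaled.
\item Each row of the left factor comes from maximizing a concave quadratic
function.
\end{itemize}
The proof needs no dual norm, Grothendieck factorization, symmetrization, or
binning. It also improves the theorem, as the $\log(1/\alpha)$ loss in the
accuracy $\alpha$ becomes a constant. The same argument removes this loss from
the corresponding lower bound for agnostic learning.
\end{abstract}

\section{Introduction}

In the non-interactive local model of differential
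privacy~\cite{DMNS06,KLNRS08}, every individual sends a single randomized
message about their data, and an analyst works only with these messages. A
basic task for the analyst is to answer a workload of \emph{linear queries},
that is, to estimate the averages of several given functions over the data.
One way to do so is to factor the matrix of the workload, estimate the queries
of the right factor privately, and multiply the result by the left factor.

Edmonds, Nikolov, and Ullman~\cite{ENU20} showed that no mechanism in this
model does much better. Their proof starts with a certificate that good
factorizations do not exist, and transforms it, in several stages, into a
family of hard distributions. We approach the theorem from the other end:
\begin{quotation}
\noindent\emph{Given an accurate locally private mechanism, can we write down
a good factorization of its workload?}
\end{quotation}
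We show that two short lemmas suffice to do this, one for each factor.

\subsection{Background: Factorization in the Local Model}

A workload $Q$ of $k$ queries $q:\uni\to[-1,1]$ has a \emph{workload matrix}
$W\in\R^{Q\times\uni}$ with entries $q(x)$. Its \emph{approximate $\gamma_2$
norm} is
\[
\gamma_2(W,\alpha)=\min\{\|R\|_{2\to\infty}\|A\|_{1\to2}:
\|W-RA\|_{1\to\infty}\le\alpha\}.
\]
The three norms on the right are, in order, the largest Euclidean length of a
row, the largest Euclidean length of a column, and the largest absolute value
of an entry. Let $\scloc(Q,\alpha)$ be the least number of users with which a
non-interactive $\eps$-locally private mechanism can answer $Q$ with expected
$\ell_\infty$ error at most $\alpha$. The approximate factorization
mechanism~\cite[Theorem~10]{ENU20} does this with
$O(\gamma_2(W,\alpha/2)^2\log(2k)/\eps^2\alpha^2)$ users.

The main theorem of~\cite{ENU20} (Theorem~1 there, stated formally as
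Theorem~23) is the following converse. For $\alpha,\eps\in(0,1]$, some
$\alpha'=\Omega(\alpha/\log(1/\alpha))$, and a sufficiently large constant
$C$,
\begin{equation}\label{eq:enu}
\frac{\gamma_2(W,\alpha)^2}{\eps^2\alpha^2}\ge
\frac{C\log 2k}{(\alpha')^2}+\frac{C}{\eps^2(\alpha')^2}
\quad\Longrightarrow\quad
\scloc(Q,\alpha')=\Omega\left(\frac{\gamma_2(W,\alpha)^2}{\eps^2\alpha^2}\right).
\end{equation}
This is the statement we reprove. The same paper has a separate result about
the central model, which we do not treat.

\subsection{Our Results}

\subsubsection{Linear Queries}

We obtain~\eqref{eq:enu} with $\alpha'=\alpha/8$, under a weaker hypothesis
that does not involve $k$.

\begin{theorem}[Informal]\label{thm:main}
If $\alpha,\eps\in(0,1]$ and $\gamma_2(W,\alpha)$ exceeds an absolute
constant, then
\[
\scloc(Q,\alpha/8)\ge\frac{\gamma_2(W,\alpha)^2}{16\,\eps^2\alpha^2}.
\]
\end{theorem}

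\begin{remark}
As in~\cite{ENU20}, the bound also holds for estimating the queries on a
distribution from i.i.d.\ samples (Theorem~\ref{thm:dist}). In both settings
we only need each query separately to have small expected error. Ghazi et
al.~\cite{GKKMS23} previously derived a per-query bound from~\cite{ENU20}, for
mean squared error and up to polylogarithmic factors.
\end{remark}

\subsubsection{Agnostic Learning}

The lower bound of~\cite{ENU20} applies to agnostic learners that also report
the loss of their hypothesis. Edmonds, Nikolov, and Pitassi~\cite{ENP22}
extended it to arbitrary agnostic learners, again by way of dual certificates
and again for accuracy $\Omega(\alpha/\log(1/\alpha))$. Our two lemmas give
this bound for accuracy $\alpha/4$ (Theorem~\ref{thm:learn}). We are not aware
of an earlier proof of either bound that avoids the logarithmic loss.

\subsection{Techniques}

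\mypar{The earlier proof}
The argument in~\cite{ENU20} fixes its hard distributions before seeing the
mechanism, so it has to handle all queries at once. It symmetrizes the
workload, takes an optimal dual solution for $\gamma_2(W,\alpha)$, and turns
each row of that solution into a pair of distributions. Exponential binning
makes the gaps between query values comparable across the pairs, at the cost
of the factor $\log(1/\alpha)$. A factorization theorem of Grothendieck is
then used to reweight the pairs, so that a KL-divergence bound for mixtures
can be applied.

\mypar{The new proof}
We fix the mechanism first. Its randomizers determine a matrix $A$ with
columns of length $O(\eps\sqrt n)$, such that the mechanism cannot reliably
distinguish distributions $\mu$ and $\nu$ when $\|A(\mu-\nu)\|_2\le1$
(Lemma~\ref{lm:right}). A query that it answers accurately must therefore
change by at most $\alpha$ between any two such distributions. It follows that
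the query is, up to a constant term and an error of $\alpha$, of the form
$r^\top A$ with $\|r\|_2\le\alpha$ (Lemma~\ref{lm:left}). Using these vectors
$r$ as the rows of $R$ gives $\gamma_2(W,\alpha)\le1+O(\alpha\eps\sqrt n)$.

The saving comes from the fact that $A$ is the same for every query, while
$\|R\|_{2\to\infty}$ constrains each row separately. The queries can thus be
treated one at a time, and there is nothing to bin or reweight. Unlike the
earlier proof, this one does not exhibit a single family of distributions that
is hard for all mechanisms.

\mypar{Origins of the ideas}
Both lemmas have antecedents. The estimate behind Lemma~\ref{lm:right} is a
variant of the likelihood ratio calculations of Duchi, Jordan, and
Wainwright~\cite{DJW18} and Duchi and Ruan~\cite{DR18}. Centered likelihood
ratios also appear in the proof of~\cite[Lemma~11]{ENU20}, which replaces them
by a worst-case test function, whereas we keep them all as the rows of $A$. We
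pass from accuracy to distinguishability by Le~Cam's two-point
method~\cite{LeC73}. Lemma~\ref{lm:left} is an elementary form of the known
duality between two-point bounds and affine estimators of one linear
functional~\cite{Don94,JN09,PW19}; see~\cite{RS20} for the optimality of such
estimators under local privacy. Finally, Daniely and Feldman~\cite{DF19}
extracted a Euclidean embedding from a non-interactive private learner in
order to bound margin complexity, with polynomial losses that come from a
simulation by statistical queries. Our contribution is to show that these
ideas combine into a direct proof of~\eqref{eq:enu} with only constant losses.
The proofs below do not invoke results from any of these papers.

\section{Preliminaries}

\subsection{Norms and distances}

If the vectors $y$ and $z$ have entries in $[-1,1]$, then every matrix $V$
satisfies
\begin{equation}\label{eq:rankone}
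\gamma_2(V+yz^\top,\alpha)\le\gamma_2(V,\alpha)+1.
\end{equation}
To see this, take optimal factors for $V$ with
$\|R\|_{2\to\infty}^2=\|A\|_{1\to2}^2=\gamma_2(V,\alpha)$, and append the
column $y$ to $R$ and the row $z^\top$ to $A$.

For distributions with densities $f$ and $g$, the total variation distance is
$\TV=\frac12\int|f-g|=1-\int\min\{f,g\}$, and the squared Hellinger distance
is $H^2=\int(\sqrt f-\sqrt g)^2$. Post-processing cannot increase $\TV$. We
use the standard inequality
\begin{equation}\label{eq:hellinger}
\TV(P_1\times\dots\times P_n,\;P'_1\times\dots\times P'_n)^2
\le\sum_{i=1}^nH^2(P_i,P'_i).
\end{equation}
It holds because $\TV\le H$ by Cauchy--Schwarz, and because
$1-H^2/2=\int\sqrt{fg}$ is multiplicative over products, which makes $H^2$
subadditive.

\subsection{Local privacy}

The data universe $\uni$ is finite, and we fix an arbitrary element
$x_0\in\uni$. A non-interactive $\eps$-locally differentially private
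(\emph{$\eps$-LDP}) mechanism $\mech$ for $n$ users has randomizers
$\mech_1,\dots,\mech_n$ that satisfy
\[
\Pr[\mech_i(x)\in S]\le e^\eps\Pr[\mech_i(x')\in S]
\]
for all $x,x'\in\uni$ and all events $S$. On a dataset $X=(x_1,\dots,x_n)$,
its output $\mech(X)$ is a possibly randomized function of the independent
messages $\mech_1(x_1),\dots,\mech_n(x_n)$. We write $\mech(\mu^n)$ for the
law of the output when the data are drawn i.i.d.\ from $\mu$.

\subsection{Queries and sample complexity}

We view queries and distributions as vectors in $\R^\uni$, and denote the
point mass at $x$ by $e_x$. The value of a query on a dataset is
$q(X)=\frac1n\sum_iq(x_i)$, and its value on a distribution is
$q(\mu)=q^\top\mu$. The mechanism's answer to $q$ is $\mech(X)_q$. Thus
$\scloc(Q,\alpha)$ is the least $n\ge1$ for which some $\eps$-LDP mechanism
has $\E\max_{q\in Q}|\mech(X)_q-q(X)|\le\alpha$ for all $X\in\uni^n$. The
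\emph{centered} workload matrix $W^\circ$ has entries $q(x)-q(x_0)$.

\section{Non-Interactive Local DP: Linear Queries}

We construct the two factors in turn, and then combine them to prove the lower
bound, first for distributions and then for datasets.

\subsection{The Right Factor}

The right factor depends only on the randomizers.

\begin{lemma}\label{lm:right}
For every $\eps$-LDP mechanism $\mech$ for $n$ users there is a matrix $A$,
with columns $(a_x)_{x\in\uni}$, such that $a_{x_0}=0$,
$\|A\|_{1\to2}\le(e^\eps-1)\sqrt n$, and, for all distributions $\mu,\nu$ on
$\uni$,
\[
\TV(\mech(\mu^n),\mech(\nu^n))\le\tfrac12\|A(\mu-\nu)\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the law of $\mech_i(x_0)$. By privacy, $\mech_i(x)$ has a
density $p_{i,x}$ with respect to $\sigma_i$, and, setting
$m_i=\min_xp_{i,x}$, all these densities lie between $m_i$ and $e^\eps m_i$
almost everywhere. One of them is $p_{i,x_0}=1$, so $0<m_i\le1$. Define
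\[
a_x=\left(\frac{p_{1,x}-1}{\sqrt{m_1}},\dots,\frac{p_{n,x}-1}{\sqrt{m_n}}\right)
\in L_2(\sigma_1)\oplus\dots\oplus L_2(\sigma_n).
\]
These finitely many vectors, written in an orthonormal basis of their span,
are the columns of $A$. We have $a_{x_0}=0$. The $i$-th component of $a_x$ has
absolute value at most $(e^\eps-1)\sqrt{m_i}\le e^\eps-1$, so
$\|a_x\|_2\le(e^\eps-1)\sqrt n$.

For data drawn from $\mu^n$, the messages are independent, with densities
$p_{i,\mu}=\sum_x\mu(x)p_{i,x}\ge m_i$, and likewise for $\nu$. By
post-processing and~\eqref{eq:hellinger},
\begin{align*}
\TV(\mech(\mu^n),\mech(\nu^n))^2
&\le\sum_{i=1}^n\int
\frac{(p_{i,\mu}-p_{i,\nu})^2}{(\sqrt{p_{i,\mu}}+\sqrt{p_{i,\nu}})^2}\,d\sigma_i\\
&\le\sum_{i=1}^n\int\frac{(p_{i,\mu}-p_{i,\nu})^2}{4m_i}\,d\sigma_i
=\tfrac14\|A(\mu-\nu)\|_2^2. \qedhere
\end{align*}
\end{proof}

\subsection{The Left Factor}

The next lemma supplies one row of the left factor.

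\begin{lemma}\label{lm:left}
Let $K=-K$ be a nonempty compact convex subset of $\R^\uni$, let
$w\in\R^\uni$ and $\alpha>0$, and let $A$ be a matrix with columns indexed by
$\uni$. Suppose that $w^\top u\le\alpha$ for every $u\in K$ with
$\|Au\|_2\le1$. Then there is a vector $r$ with $\|r\|_2\le\alpha$ such that
\[
|w^\top u-r^\top Au|\le\alpha\qquad\text{for all }u\in K.
\]
\end{lemma}

\begin{proof}
Let $v$ maximize $w^\top v-\frac\alpha2\|Av\|_2^2$ over $K$, and put
$r=\alpha Av$ and $t=\|Av\|_2$. For every $u\in K$, the derivative of the
objective at $v$ in the direction $u-v$ is at most zero, which says that
\begin{equation}\label{eq:firstorder}
w^\top u-r^\top Au\le w^\top v-\alpha t^2 .
\end{equation}
Taking $u=0$ gives $w^\top v\ge\alpha t^2$. If $t>1$, then $u=v/t$ lies in $K$
and has $\|Au\|_2=1$ and $w^\top u\ge\alpha t>\alpha$, contrary to the
hypothesis. Hence $t\le1$. This gives $\|r\|_2\le\alpha$ and, by the
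hypothesis, $w^\top v\le\alpha$. Now apply~\eqref{eq:firstorder} to $u$ and to
$-u$.
\end{proof}

\subsection{Lower Bound for Distributions}

\begin{theorem}\label{thm:dist}
Let $\alpha,\eps>0$. Suppose that an $\eps$-LDP mechanism $\mech$ satisfies
$\E_{X\sim\mu^n}|\mech(X)_q-q(\mu)|\le\alpha/4$ for every $q\in Q$ and every
distribution $\mu$ on $\uni$. Then
\[
\gamma_2(W,\alpha)-1\le\gamma_2(W^\circ,\alpha)\le\alpha(e^\eps-1)\sqrt n .
\]
\end{theorem}

\begin{proof}
The first inequality is~\eqref{eq:rankone}. For the second, take $A$ from
Lemma~\ref{lm:right}, let $K$ be the set of differences $\mu-\nu$ of two
distributions on $\uni$, and fix $q\in Q$.

Suppose that $\|A(\mu-\nu)\|_2\le1$. Then the densities $f$ and $g$ of
$\mech(\mu^n)$ and $\mech(\nu^n)$, with respect to a common dominating
measure, satisfy $\int\min\{f,g\}\ge\frac12$. For every output $y\in\R^Q$ we
have $|q(\mu)-q(\nu)|\le|y_q-q(\mu)|+|y_q-q(\nu)|$. Integrating against
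$\min\{f,g\}$ gives
\[
\tfrac12|q^\top(\mu-\nu)|
\le\int|y_q-q(\mu)|\,f+\int|y_q-q(\nu)|\,g\le\frac\alpha2 .
\]
So Lemma~\ref{lm:left} applies with $w=q$, and yields a vector $r_q$ with
$\|r_q\|_2\le\alpha$. Since $a_{x_0}=0$, its conclusion for $u=e_x-e_{x_0}$
reads
\[
|q(x)-q(x_0)-r_q^\top a_x|\le\alpha .
\]
The matrix $R$ with rows $r_q^\top$ therefore satisfies
$\|W^\circ-RA\|_{1\to\infty}\le\alpha$ and
$\|R\|_{2\to\infty}\|A\|_{1\to2}\le\alpha(e^\eps-1)\sqrt n$.
\end{proof}

\subsection{Lower Bound for Datasets}

It remains to account for sampling error.

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
Let $\alpha,\eps\in(0,1]$, and let $Q$ be a workload of queries
$q:\uni\to[-1,1]$ whose matrix satisfies $\gamma_2(W,\alpha)\ge34$. Then
\[
\scloc(Q,\alpha/8)\ge\frac{\gamma_2(W,\alpha)^2}{16\,\eps^2\alpha^2}.
\]
\end{theorem}

\begin{proof}
Let $\mech$ be an $\eps$-LDP mechanism for $n$ users with error at most
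$\alpha/8$. Choose a multiple $N$ of $n$ with
$64/\alpha^2\le N\le n+64/\alpha^2$. Let $\mech'$ split $N$ users into blocks
of size $n$, run $\mech$ independently on each block, and average the answers.
Then $\mech'$ is $\eps$-LDP, and the triangle inequality gives
$\E|\mech'(X)_q-q(X)|\le\alpha/8$ for every $q\in Q$ and $X\in\uni^N$. For
$X\sim\mu^N$, the variance of $q(X)$ is at most $1/N$, so
$\E|q(X)-q(\mu)|\le\alpha/8$ as well. Theorem~\ref{thm:dist} thus applies to
$\mech'$. As $e^\eps-1\le2\eps$ and $\sqrt N\le\sqrt n+8/\alpha$, we get
\[
\gamma_2(W,\alpha)\le1+2\eps\alpha\sqrt N\le17+2\eps\alpha\sqrt n .
\]
Since $17\le\gamma_2(W,\alpha)/2$, this gives
$\gamma_2(W,\alpha)\le4\eps\alpha\sqrt n$.
\end{proof}

Theorem~\ref{thm:formal} implies~\eqref{eq:enu}. Indeed, for
$\alpha'=\alpha/8$ and $C\ge19$, the hypothesis of~\eqref{eq:enu} forces
$\gamma_2(W,\alpha)^2\ge64C>34^2$.\footnote{The definition of
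$\gamma_2(W,\alpha)$ displayed in~\cite{ENU20} allows entrywise error
$\alpha/2$, while the proofs there use $\alpha$, as we do. To get the
statement under the other convention, apply Theorem~\ref{thm:formal} with
$\alpha/2$ in place of $\alpha$, so that $\alpha'=\alpha/16$.}

\begin{remark}
Constant queries can be answered without any data. So~\eqref{eq:enu} requires
some lower bound on $\gamma_2(W,\alpha)$, and also some normalization of the
queries, which is implicit in~\cite{ENU20}. For $\eps\le1/32$, centering
removes the need for both: every real-valued workload satisfies
\[
\scloc(Q,\alpha/8)\ge\left(\frac{\gamma}{36\,\eps\alpha}\right)^2,
\qquad\text{where }\gamma=\gamma_2(W^\circ,\alpha).
\]
To see this, note that the second inequality of Theorem~\ref{thm:dist} uses no
bound on the queries. The entries of $W^\circ$ are at most $\gamma+\alpha$ in
absolute value, so each query has variance at most $(\gamma+\alpha)^2$.
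Repeating the last proof with $64(\gamma+\alpha)^2/\alpha^2$ in place of
$64/\alpha^2$ gives
$\gamma\le2\eps\alpha\sqrt n+16\eps(\gamma+\alpha)\le18\eps\alpha\sqrt n+\gamma/2$.
\end{remark}

\section{Non-Interactive Local DP: PAC Learning}

This section gives a second application of the two lemmas, and is not needed
for Theorem~\ref{thm:main}. Let $\concepts\subseteq\{\pm1\}^\uni$ be a concept
class, and let $D$ be the matrix with entries $c(x)$. The loss of a hypothesis
$h\in\{\pm1\}^\uni$ on a distribution $\mu$ over $\uni\times\{\pm1\}$ is
$\Lambda_\mu(h)=\Pr_{(x,y)\sim\mu}[h(x)\ne y]$. A mechanism
\emph{$(\alpha,\beta)$-learns} $\concepts$ if, given $n$ i.i.d.\ samples from
any $\mu$, it outputs with probability at least $1-\beta$ a hypothesis $h$
with $\Lambda_\mu(h)\le\min_{c\in\concepts}\Lambda_\mu(c)+\alpha$. The
learners considered in~\cite{ENU20} are a special case. We borrow
from~\cite{ENP22} the idea of working with differences of concepts and with
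pairs of oppositely labeled distributions.

\begin{theorem}\label{thm:learn}
Let $\alpha,\eps>0$ and $0\le\beta<1/2$. If an $\eps$-LDP mechanism
$(\alpha/4,\beta)$-learns $\concepts$ from $n$ samples, then
\[
\gamma_2(D,\alpha)\le1+\frac{2\alpha(e^\eps-1)\sqrt n}{1-2\beta}.
\]
\end{theorem}

\begin{proof}
Take $A$ from Lemma~\ref{lm:right} for the universe $\uni\times\{\pm1\}$, and
let $B$ have columns $b_x=(a_{(x,1)}-a_{(x,-1)})/(1-2\beta)$. Then
$\|B\|_{1\to2}\le2(e^\eps-1)\sqrt n/(1-2\beta)$. Let $K$ be the unit ball of
$\ell_1$ in $\R^\uni$, and fix $c_0\in\concepts$.

Suppose that $u\in K$ and $\|Bu\|_2\le1$. Choose a distribution $\pi$ on
$\uni$ with $\pi(x)\ge|u_x|$ for all $x$, and define the distributions
$\mu_\pm(x,y)=(\pi(x)\pm yu_x)/2$. They satisfy
\[
\Lambda_{\mu_\pm}(h)=\tfrac12(1\mp h^\top u),
\qquad A(\mu_+-\mu_-)=(1-2\beta)Bu .
\]
By Lemma~\ref{lm:right}, the output laws on $\mu_+$ and $\mu_-$ are at total
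variation distance less than $1-2\beta$. Each gives probability at least
$1-\beta$ to its own set of correct hypotheses, so some $h$ is correct for
both. For every $c\in\concepts$, this $h$ satisfies
\[
c^\top u-\alpha/2\le h^\top u\le c_0^\top u+\alpha/2,
\]
and so $(c-c_0)^\top u\le\alpha$.

Lemma~\ref{lm:left}, applied to $B$ and $w=c-c_0$, now yields $r_c$ with
$\|r_c\|_2\le\alpha$. Its conclusion for $u=e_x$ is
$|c(x)-c_0(x)-r_c^\top b_x|\le\alpha$. Hence
$\gamma_2(D-\mathbf 1c_0^\top,\alpha)\le\alpha\|B\|_{1\to2}$,
and~\eqref{eq:rankone} completes the proof.
\end{proof}

\end{document}
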